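# The Exact Range of Lags and Block Lengths for Uniform Validity of the Block Bootstrap over Linear Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Shin and Song (2001) gave a condition for the block bootstrap of a $p$-variate $\phi$-mixing sequence that does not involve the fixed dimension $p$. When the vectors consist of $p$ consecutive values of one series and $p$ grows, dimension and dependence grow together, and blocking arguments stop at $p=o(\sqrt n)$. We consider a nondegenerate real stationary sequence that is either bounded with summable $\phi$-mixing coefficients, or has a moment of order $\kappa>2$ and $\beta$-mixing rate $O(k^{-a})$ with $a>\kappa/(\kappa-2)$. For $p\le n/2$, the empirical laws of all normalized linear combinations of $p$ consecutive values are uniformly consistent in Mallows distance, almost surely, if and only if $p\log p=o(n)$. The centered, randomly started moving block bootstrap with $l\to\infty$ and $l=o(n)$ is almost surely valid in this distance, uniformly over all normalized linear statistics of all dimensions, if and only if $l\log l=o(n)$. With a positive spectral density and a continuity condition, both results hold for distribution functions as well.

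*Keywords:* Block bootstrap, increasing dimension, half-spaces, Mallows distance, mixing sequences

## 1. Introduction

Resampling single observations destroys the serial dependence of a time series. The moving block bootstrap of Künsch (1989) retains it by drawing stretches of $l$ consecutive values from $X_1,\dots,X_n$ and joining them. The method thus rests on one estimate: the empirical distribution of the overlapping stretches stands in for the $l$-dimensional marginal of the series.

Bühlmann (1994) proved almost sure validity for the $p$-variate empirical process under an $\alpha$-mixing rate that becomes more demanding as $p$ increases. Kim, Shin and Song (2001) replaced it by $\sum\phi(k)<\infty$, for block lengths $l=O(n^{1/2-\varepsilon})$. They were motivated by statistics that depend on a finite dimensional marginal. In that application the observations are the windows $(X_{i+1},\dots,X_{i+p})$, which share data unless they are $p$ steps apart. Once $p$ grows, the dimension is therefore tied to the dependence again, even for independent $X_i$. The usual method (Yu, 1994) applies Vapnik–Chervonenkis theory to about $n/p$ nearly independent windows. For half-spaces it gives consistency when $p=o(\sqrt n)$. For $n$ independent vectors $p=o(n)$ is enough, and Bartl and Mendelson (2022) give the corresponding theory for the Mallows distance.

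Beyond $\sqrt n$, the results known to us concern special functionals. Quadratic functionals are covered by uniform bounds for spectral estimates (Woodroofe and Van Ness, 1967; Liu and Wu, 2010), where a factor $\log p$ already appears, and by restricted isometry bounds for circulant matrices (Krahmer, Mendelson and Rauhut, 2014). Sun and Donoho (2021) give guarantees of the form $n\ge Cp\log p$ for an $\ell_1$ deconvolution criterion in a Bernoulli–Gaussian model. The two-sided $\ell_1$ bound of Dirksen, Jung and Rauhut (2017) for Gaussian circulant matrices needs filters with at most about $\sqrt{n/\log n}$ nonzero coefficients.

We show that the laws of all linear combinations of $p$ consecutive values are estimated consistently exactly when $p\log p=o(n)$. Overlap thus costs a factor $\log p$ in sample size, where blocking loses a factor $p$. We then find the exact range of block lengths for which the bootstrap is valid for all linear statistics at once, with no restriction on their dimension.

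The proof splits a filter according to the height of its transfer function. Flat parts have many parameters but concentrate well, while peaked parts concentrate poorly but have few parameters. This trade-off is familiar from work on restricted isometries. To use it for nonlinear functionals, we reveal the parts one at a time and turn their outputs into martingale differences with disjoint spectra. We bound the bias of a data-dependent choice by its entropy, as in Russo and Zou (2016). We pass from blocks to sums through the Mallows distance, as in Bickel and Freedman (1981).

Section 2 states the two theorems. Section 3 gives the lemmas and the proofs.

## 2. Preliminaries and statement of the main results

Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary real sequence with positive variance. Let $\phi(k)$ and $\beta(k)\le\phi(k)$ be the uniform mixing and absolute regularity coefficients between $\sigma(X_i:i\le0)$ and $\sigma(X_i:i\ge k)$. We assume either

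$$X_0\text{ is bounded and }\sum_k\phi(k)<\infty,\tag{2.1}$$

or

$$E|X_0|^\kappa<\infty\text{ and }\beta(k)=O(k^{-a})\quad\text{for some }\kappa>2,\ a>\kappa/(\kappa-2).\tag{2.2}$$

We subtract the mean and take $EX_0=0$. Neither procedure below uses knowledge of the mean. In both cases the autocovariances are absolutely summable, and we put $f(\omega)=\sum_{k\in\mathbb Z}E(X_0X_k)\cos k\omega$. For convergence of distribution functions we also assume

$$\min_\omega f(\omega)>0,\text{ and the law of }X_0\text{ given }(X_i)_{i\ne0}\text{ is almost surely atomless.}\tag{2.3}$$

This holds, for example, for independent variables with a continuous law and for invertible Gaussian ARMA models.

Write $\mathbf X_i=(X_{i+1},\dots,X_{i+p})'$, and let $\|\cdot\|$ be the Euclidean norm. For $\theta\in\mathbb R^p$, let $G_\theta$ be the law of $\theta'\mathbf X_0$, and let $G_{n,\theta}$ be the empirical law of $\theta'\mathbf X_i$, $0\le i\le n-p$. The Mallows (Wasserstein) distance $\mathcal W(G,G')$ is the infimum of $\{E(Y-Y')^2\}^{1/2}$ over $Y\sim G$ and $Y'\sim G'$. Define

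$$\Delta(n,p)=\sup_{\theta\in\mathbb R^p,\ \|\theta\|\le1}\mathcal W(G_{n,\theta},G_\theta).$$

For fixed $k$, let $D_k(n,p)$ be the largest difference between the empirical and the true probability of a set

$$\{\mathbf x\in\mathbb R^p:\theta_1'\mathbf x\le t_1,\dots,\theta_k'\mathbf x\le t_k\}.\tag{2.4}$$

In particular $D_1$ is the Kolmogorov–Smirnov distance over all half-spaces.

**Theorem 1.** *Assume (2.1) or (2.2), and let $p=p(n)\le n/2$.*

*(i) If $p\log p=o(n)$, then $\Delta(n,p)\to0$ almost surely. If (2.3) also holds, then $D_k(n,p)\to0$ almost surely for every $k$.*

*(ii) If $p\log p\ne o(n)$, then neither $\Delta(n,p)$ nor any $D_k(n,p)$ tends to zero in probability.*

For the bootstrap, let $S_1,S_2,\dots$ be independent and uniform on $\{0,\dots,n-l\}$. Join the centered blocks by setting

$$\widetilde X_{(t-1)l+j}=X_{S_t+j}-\frac1{n-l+1}\sum_{i=0}^{n-l}X_{i+j},\qquad 1\le j\le l,\quad t\ge1.$$

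Put $X_j^*=\widetilde X_{U+j}$, where $U$ is independent and uniform on $\{0,\dots,l-1\}$. The random start prevents a statistic from being concentrated at the joins. Let $G_\theta^*$ be the law of $\sum_j\theta_jX_j^*$ given the data, and put

$$\Delta_n^*=\sup_{p\ge1}\ \sup_{\theta\in\mathbb R^p,\ \|\theta\|\le1}\mathcal W(G_\theta^*,G_\theta).$$

Let $D_{k,n}^*$ be the largest difference, over all $p$ and all sets (2.4), between the bootstrap probability for $(X_1^*,\dots,X_p^*)$ and the true probability for $(X_1,\dots,X_p)$.

**Theorem 2.** *Assume (2.1) or (2.2), and let $l\to\infty$ with $l=o(n)$.*

*(i) If $l\log l=o(n)$, then $\Delta_n^*\to0$ almost surely. If (2.3) also holds, then $D_{k,n}^*\to0$ almost surely for every $k$.*

*(ii) If $l\log l\ne o(n)$, then neither $\Delta_n^*$ nor any $D_{k,n}^*$ tends to zero in probability.*

The weights in Theorem 2 need not be smooth or individually small, so the statistics need not be asymptotically normal. Their dimension may exceed $n$. For independent standard normal $X_i$, Theorem 1 shows that the Hankel matrix with rows $\mathbf X_i'$, after scaling, embeds $\ell_2^p$ almost isometrically into $\ell_1^{n-p+1}$ whenever $p\log p=o(n)$.

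These are consistency theorems and give no rate. They do not cover sets (2.4) with $k$ growing, such as all orthants of $\mathbb R^p$. They also do not include the functional limit theorem of Kim, Shin and Song for fixed $p$.

## 3. Proof and Technical Lemmas

The main step is Lemma 3.6, which treats sequences made of independent short blocks. Lemma 3.4 reduces the mixing case to it, and Lemma 3.7 gives the necessity.

We write $\mathrm e(y)=\exp(\sqrt{-1}\,y)$, and $\|\cdot\|_t$ for the $L^t$ norm. Positive constants $C,c$ do not depend on the sample size or the weights. The probability space is enlarged by independent randomization when needed. Put $\gamma_k=\beta(k)^{1-2/\kappa}$, with $\kappa=\infty$ under (2.1). This sequence is nonincreasing and summable, so $k\gamma_k\to0$.

Besides the inequalities of Bernstein, Burkholder, Hoeffding and McDiarmid, we use four known results.

**(a)** (Berbee's lemma; Rio, 2017, Chapter 5.) Given a $\sigma$-field $\mathcal A$ and a random vector $Y$, there is a copy $Y'$ of $Y$, independent of $\mathcal A$, with $P(Y'\ne Y)=\beta(\mathcal A,\sigma(Y))$. It is measurable with respect to $\mathcal A$, $Y$ and one independent uniform variable.

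**(b)** (Davydov's inequality; Rio, 2017, Chapter 1.) $|\mathrm{Cov}(Y,Y')|\le C\beta(\sigma(Y),\sigma(Y'))^{1-2/\kappa}\|Y\|_\kappa\|Y'\|_\kappa$.

**(c)** (Boucheron et al., 2005, Theorem 2.) Let $F$ be a function of a family $Z$ of independent random elements. Let $F^{(s)}$ be its value when the $s$-th element is replaced by an independent copy. For $t\ge2$,

$$\|F-EF\|_t\le C\sqrt t\,\Big\|\Big(\sum_sE[(F-F^{(s)})^2\mid Z]\Big)^{1/2}\Big\|_t.$$

**(d)** (Sudakov minoration for random signs; Talagrand, 1993.) Suppose $J$ vectors $z$ have entries bounded by $B$ and mutual distances at least $\delta$. For independent symmetric signs $\epsilon_t$, we have $E\max_z\sum_t\epsilon_tz_t\ge c\min(\delta\sqrt{\log J},\,\delta^2/B)$.

**Lemma 3.1.** *For every large $b$ one can construct $Z_1,Z_2,\dots$, whose successive blocks of length $b$ are independent copies of $(X_1,\dots,X_b)$, such that*

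$$E\Big|\sum_ku_k(X_k-Z_k)\Big|^2\le\sum_kw_k|u_k|^2\tag{3.1}$$

*for all finitely supported complex $u$. Here $w_k\ge0$ is $b$-periodic, and its mean $\varepsilon_b$ tends to zero as $b\to\infty$. The same holds after each $Z_k$ is truncated at a suitable level depending on $b$ and then centered.*

**Proof.** Choose $g=g(b)\to\infty$ with $g/b\to0$ and $b\gamma_g\to0$. Call the first $g$ indices of each block its gap. Let $\mathcal F_t$ be generated by $X_k$, $k\le tb$, and the randomization used for the first $t$ blocks. On block $t+1$ outside its gap, use (a) to define $Z$ as an $\mathcal F_{t+1}$-measurable copy of $X$. This copy is independent of $\mathcal F_t$ and differs from $X$ with probability at most $\beta(g)$. Afterwards fill each gap independently, using the conditional law given the rest of its block.

For $k$ outside the gaps put $R_k=X_k-Z_k$. Hölder's inequality gives $ER_k^2\le C\gamma_g$. If $k$ is in block $t$ and $k'$ is in a later block, then (b) gives

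$$|ER_kR_{k'}|=|ER_kX_{k'}|\le C\gamma_{k'-tb}.$$

The absolute row sums of the covariance matrix of $R$, and hence its operator norm, are therefore at most $C(b\gamma_g+\sum_{k>g}\gamma_k)=o(1)$.

By (b), the gap indices contribute at most $C\sum_{k\text{ in a gap}}|u_k|^2$. This proves (3.1). Truncation at level $B$ removes a sequence whose covariance matrix has norm at most $bEX_0^21_{[|X_0|>B]}$, which is at most $1/b$ for large $B$. □

**Lemma 3.2.** *Let $\theta$ range over vectors of all dimensions.*

*(i) The function $y^2$ is uniformly integrable under the laws $G_\theta$, $\|\theta\|\le1$.*

*(ii) If $\|\theta\|$ is bounded and $\max_j|\theta_j|\to0$, then $E\,\mathrm e(\theta'\mathbf X_0)-\exp\{-\mathrm{Var}(\theta'\mathbf X_0)/2\}\to0$.*

*(iii) Under (2.3), every weak limit of laws $G_\theta$ with $\|\theta\|=1$ is atomless.*

**Proof.** Use the truncated version of Lemma 3.1. For some shift $s$ we have $\sum_jw_{s+j}\theta_j^2\le\varepsilon_b\|\theta\|^2$. So $G_\theta$ is within $\sqrt{\varepsilon_b}\|\theta\|$, in Mallows distance, of the law of $\sum_j\theta_jZ_{s+j}$. For fixed $b$ this sum of independent block contributions has bounded fourth moment, and in case (ii) it obeys Lindeberg's theorem. Letting $b\to\infty$ proves (i) and (ii).

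For (iii), pass to a subsequence. If $\max|\theta_j|\to0$, the limit is normal with variance at least $\min f$. Otherwise $\max|\theta_j|\ge c$. Condition on all variables except the one with the largest weight. An interval of length $\delta$ then has $G_\theta$-mass at most

$$E\sup_sP(s\le X_0\le s+\delta/c\mid X_i,\ i\ne0),$$

which tends to zero with $\delta$. □

We next introduce the Fourier notation. Let $N\to\infty$ through powers of two. Write $N=md$, where $m$ is a power of two and

$$m/\log N\to\infty,\qquad m\le\log^2N,\qquad p/d\to0.\tag{3.2}$$

Index vectors, including $X=(X_1,\dots,X_N)$, modulo $N$. Put $(T_\theta x)_i=\sum_{j=1}^p\theta_jx_{i+j}$. The orthonormal vectors $\chi_\xi(k)=N^{-1/2}\mathrm e(2\pi k\xi/N)$ are eigenvectors of $T_\theta$. The eigenvalues are $\hat\theta(2\pi\xi/N)$, where $\hat\theta(\omega)=\sum_j\theta_j\mathrm e(j\omega)$.

For $0\le j<d$, the *cell* $\mathcal C_j$ is the complex span of the $\chi_\xi$ with $jm\le\xi<(j+1)m$. Put

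$$\Lambda(x)=m^{-1/2}\max_j\|\text{projection of }x\text{ on }\mathcal C_j\|.$$

For $1\le j<d/2$, *band* $j$ is the space of real vectors in $\mathcal C_j+\overline{\mathcal C_j}$, and $\Pi_j$ is the projection on it. The bands are orthogonal and have dimension $2m$. For real $x$ we have $\|\Pi_jx\|^2\le2m\Lambda(x)^2$.

For complex $h=(h_j)_{1\le j<d/2}$, let $T_h$ act as $h_j$ on $\mathcal C_j$, as $\bar h_j$ on $\overline{\mathcal C_j}$, and as zero on the remaining frequencies. This is a real circulant matrix. Its columns have length $|h|$, where $|h|^2=(2/d)\sum_j|h_j|^2$. For real $x$,

$$\|T_hx\|^2=\sum_j|h_j|^2\|\Pi_jx\|^2\le N\Lambda(x)^2|h|^2.\tag{3.3}$$

Let $\mathcal M$ be the set of $h$ with $|h|\le1$ whose entries have real and imaginary parts in $N^{-1}\mathbb Z$. Each entry takes at most $N^4$ values.

**Lemma 3.3.** *For each $\theta\in\mathbb R^p$ with $\|\theta\|\le1$ there is $h\in\mathcal M$ such that*

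$$\|(T_\theta-T_h)x\|\le C\sqrt{Np/d}\,\Lambda(x)$$

*for all real $x$. In particular $\|T_\theta x\|\le2\sqrt N\Lambda(x)$ for large $N$.*

**Proof.** Let $h_j$ be the average of $\hat\theta$ over the arc $A_j=[2\pi j/d,2\pi(j+1)/d]$. Jensen's inequality gives $|h|\le1$. Also

$$\sum_j\sup_{A_j}|\hat\theta-h_j|^2\le\frac{2\pi}d\int_0^{2\pi}|\hat\theta'|^2\le\frac{Cp^2}d\le Cp.$$

The frequencies outside the bands lie in $\mathcal C_0$, $\overline{\mathcal C_0}$ and $\mathcal C_{d/2}$, and $|\hat\theta|^2\le p$. Hence $\|(T_\theta-T_h)x\|^2\le Cmp\Lambda(x)^2$. Finally round $h$ toward zero. This moves it by at most $2/N$ in the norm $|\cdot|$, and (3.3) applies. □

**Lemma 3.4.** *Given $\varepsilon>0$, there are a power of two $b$ and a centered law on $\mathbb R^b$ with bounded support that have the following property. For all large $N$ one can construct $Z\in\mathbb R^N$, made of independent blocks with this law, such that $P\{\Lambda(X-Z)>\varepsilon\}=O(N^{-c})$.*

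**Proof.** Take $\tau=2/3$ under (2.1). Under (2.2) take $1/(1+a)<\tau<(\kappa-2)/(2\kappa-2)$. Let $q$ be the largest power of two not exceeding $N^\tau$. Cut $\{1,\dots,N\}$ into intervals of length $q$. Call the first $q/b$ indices of each interval a spacer, and the others a body.

Apply (a) successively to the bodies, and separately to the spacers. We obtain $\bar X$ whose bodies are mutually independent and whose spacers are mutually independent, each with its original law. Moreover

$$P(\bar X\ne X)\le2(N/q)\beta(q/b)=O(N^{-c}).$$

On each body, independently, draw $Z$ given $\bar X$ according to the truncated coupling of Lemma 3.1. On the spacers use fresh independent blocks. Then $Z$ has independent blocks with a common law. Let $y=\sum_ty_t$ be either the body part or the spacer part of $\bar X-Z$, written as a sum of $N/q$ independent centered pieces.

Let $u$ be a unit vector in a cell. The sequence $|u_k|^2$ has only frequencies of modulus less than $m\le N/q$. A $q$-periodic sequence $w$ has only frequencies divisible by $N/q$. Thus $\sum_kw_k|u_k|^2$ equals the mean of $w$. By (3.1) for the bodies and (b) for the spacers,

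$$\sum_tE|\langle u,y_t\rangle|^2\le s^2:=\varepsilon_b+C/b,$$

with $C$ independent of $b$.

Put $M_t=\max_\xi|\langle\chi_\xi,y_t\rangle|$, so that $|\langle u,y_t\rangle|\le\sqrt mM_t$. We claim that for some $\kappa'>2$,

$$\sum_tEM_t^{\kappa'}=O(N^{-c}).\tag{3.4}$$

Under (2.2) take $\kappa'=\kappa$. Minkowski's inequality bounds the sum by $CN^{1-\kappa/2}q^{\kappa-1}$, which suffices by the choice of $\tau$.

Under (2.1) write $X_k=\sum_{j\ge0}(E_{k-j}X_k-E_{k-j-1}X_k)$, where $E_i$ denotes conditioning on the past up to time $i$. The $j$-th term is bounded by $C\phi(j)$, with $\phi(0)=1$. Burkholder's inequality for each $j$ gives $\|\sum v_kX_k\|_{10}\le C\|v\|$, and the same bound holds for $Z$. Summing over $\xi$ bounds the left side of (3.4), with $\kappa'=10$, by $C(N/q)N(q/N)^5=O(N^{-1/3})$.

Let $x=N^{-c/(2\kappa')}$, with $c$ from (3.4). Then $P(\max_tM_t>x)=O(N^{-c/2})$. The variables $\mathrm{Re}\langle u,y_t\rangle1_{[M_t\le x]}$ are bounded by $\sqrt m\,x$, and their means sum to $O(\sqrt m\,x)$. Since $mx\to0$, Bernstein's inequality shows that their sum exceeds $6s\sqrt m$ with probability at most $e^{-10m}$.

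The unit sphere of each of the $d$ cells has a $1/2$-net of at most $25^m$ points. By (3.2) and a union bound, $\Lambda(y)\le12s$ outside an event of probability $O(N^{-c/2})$. It remains to choose $b$ with $24s\le\varepsilon$. □

In the next two lemmas $Z$ is any vector in $\mathbb R^N$ made of independent, identically distributed, bounded and centered blocks of length $b$. Constants may depend on $b$ and on the bound.

**Lemma 3.5.** *Let $T$ be a real circulant matrix with operator norm at most $L$ and columns of length $\sigma$. Let $F=\sum_i\psi_i((TZ)_i)$, where the $\psi_i$ are real functions with $\psi_i(0)=\psi_i'(0)=0$ and $|\psi_i''|\le1$. For $t\ge2$ and $u\in\mathbb R^N$,*

$$\|\langle u,Z\rangle\|_t\le C\sqrt t\,\|u\|,\qquad\big\|\,\|TZ\|^2\big\|_t\le C(N\sigma^2+L^2t),$$

$$\|F-EF\|_t\le C(L\sigma\sqrt{Nt}+L^2t).$$

**Proof.** The first bound is immediate from (c). By Taylor's formula, resampling one block changes $F$ by at most $C\sigma^2$ plus $C$ times the norm of $\nabla F$ on that block. Since $\|\nabla F\|\le L\|TZ\|$ and $\sigma\le L$, (c) gives

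$$\|F-EF\|_t\le CL\sqrt t\,(\sqrt A+\sigma\sqrt N),\qquad A=\big\|\,\|TZ\|^2\big\|_t.$$

Take $\psi_i(y)=y^2/2$ and use $E\|TZ\|^2\le CN\sigma^2$. Solving the resulting quadratic inequality in $\sqrt A$ gives the second bound. Substituting it gives the third. □

Apply this lemma to the projections on $\mathcal C_j+\overline{\mathcal C_j}$ with $t=2\log N$. Since $d^{1/t}\le2$, we obtain

$$\|\Lambda(Z)^2\|_t\le C,\qquad\Big\|\max_j\big|\,\|\Pi_jZ\|^2-E\|\Pi_jZ\|^2\big|\Big\|_t=o(m).\tag{3.5}$$

We shall also use a consequence of Hölder's inequality. For any random variable $Y$ and any event $B$ of positive probability,

$$E(|Y|\mid B)\le3\|Y\|_t\quad\text{when }t=2+\log\{1/P(B)\}.\tag{3.6}$$

If $B$ runs over the level sets of a finitely valued variable $V$, the mean of this $t$ is $2+H(V)$, where $H$ is Shannon entropy.

**Lemma 3.6.** *Under (3.2),*

$$E\max_{h\in\mathcal M}\ \max_{1\le\nu\le N}\Big|\frac1N\sum_{0\le i<\nu}\big\{\mathrm e((T_hZ)_i)-E\,\mathrm e((T_hZ)_i)\big\}\Big|\to0.$$

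**Proof.** It suffices to sum over $I=\{0\le i<\nu:i\equiv i_0\bmod b\}$ for a fixed $i_0$. The law of $Z$ is invariant under cyclic shifts by $b$. So for nonrandom $h$, the number $\varphi(h)=E\,\mathrm e((T_hZ)_i)$ is the same for all $i\equiv i_0$.

Let $(h,\nu)$ now be random, with values in $\mathcal M\times\{1,\dots,N\}$ and any joint law with $Z$. Fix integers $K,Q\ge2$. The constants below do not depend on $K$, $Q$ or this joint law.

*Step 1: separated levels.* For $k_0\in\{0,\dots,K-1\}$ put $L_r=Q^{k_0+rK}$, $r\ge0$. Let $h^\circ$ keep those entries of $h$ whose modulus lies in $\bigcup_r(L_r,QL_r]$. These unions are disjoint for different $k_0$. We can therefore fix $k_0$, depending only on the law of $h$, with $E|h^\circ|^2\le1/K$. Put

$$J_0=\{j:0<|h_j|\le L_0\},\qquad J_r=\{j:QL_{r-1}<|h_j|\le L_r\}\quad(r\ge1).$$

Let $h^r$ be the restriction of $h$ to $J_r$, and let $R$ be the first $r$ with $L_r\ge\sqrt d$. Then $h=h^\circ+\sum_{r=0}^Rh^r$, with $R\le\log N$ and $L_R\le Q^K\sqrt d$.

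For $j\in J_s$ we have $L_s^2\le Q^{2K}(1+|h_j|^2)$. If $s\ge1$ we also have $L_{s-1}^2\le Q^{-2}|h_j|^2$. Since $\sum_j|h_j|^2\le d/2$ and the $L_r$ grow geometrically,

$$\sum_{r=0}^RL_r^2\sum_{s=r}^R(1+|J_s|)\le CQ^{2K}d,\qquad\sum_{r=0}^RL_r^2\sum_{s>r}|J_s|\le Q^{-2}d.\tag{3.7}$$

We shall bound $E|S|$, where

$$S=\frac1N\sum_{i\in I}\Big\{\mathrm e((T_hZ)_i)-\prod_{r=0}^R\varphi(h^r)\Big\}.$$

*Step 2: the information revealed at each level.* Choose $\alpha$ of modulus one with $\alpha S=|S|$. Put $a_r=\alpha\prod_{s<r}\varphi(h^s)$. Obtain $\tilde a_r$ by rounding the real and imaginary parts of $a_r$ toward zero to multiples of $1/N$.

Fix a real orthonormal basis of every band. Obtain $\tilde Z$ by rounding the coordinates of $Z$ in these bases toward zero to multiples of $1/Q$. Define

$$V_r=\Big(\nu;\quad(h^s,\tilde a_s)_{r\le s\le R};\quad(\Pi_j\tilde Z)_{j\in J_s,\ s>r}\Big).$$

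Thus $V_r$ determines $V_s$ for $s>r$.

Recall that $H(V)\le E\log\{1/\pi(V)\}$ for any positive weights $\pi$ of total mass at most one. We use the product of the following weights:

- $1/N$ for $\nu$, and $N^{-3}$ for each $\tilde a_s$;
- $e^{-1}N^{-5|J_s|}$ for each $h^s$, which has total mass at most $e^{-1}(1+1/N)^d\le1$;
- $(3Q)^{-1}e^{-z^2}$ for each rounded coordinate $z\in Q^{-1}\mathbb Z$.

Because $\|\Pi_j\tilde Z\|^2\le2m\Lambda(Z)^2$, this gives

$$2+H(V_r)\le CE\Big[\log N\sum_{s=r}^R(1+|J_s|)+m\{\log(3Q)+\Lambda(Z)^2\}\sum_{s>r}|J_s|\Big].$$

By (3.5) and (3.7),

$$\eta^2:=\frac1{Q^2}+\frac1N\sum_{r=0}^RL_r^2\{2+H(V_r)\}\le CQ^{2K}\frac{\log N}m+C\frac{\log(3Q)}{Q^2}.\tag{3.8}$$

*Step 3: martingale differences.* Put

$$y^r=T_{h^r}Z,\qquad\tilde y^r=T_{h^r}\tilde Z,\qquad x^r=\tilde y^r-E(\tilde y^r\mid V_r).$$

Then $E(x^r\mid V_r)=0$, and $x^s$ is a function of $V_r$ for $s>r$. Since $V_r$ determines $h^r$, all three vectors lie in the sum of the bands indexed by $J_r$. By (3.3) and (3.5),

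$$\sum_rE(\|y^r\|^2+\|x^r\|^2)\le CN.\tag{3.9}$$

We have $\|y^r-\tilde y^r\|^2\le NQ^{-2}|h^r|^2$ and

$$y^r-x^r=(y^r-\tilde y^r)-E(y^r-\tilde y^r\mid V_r)+T_{h^r}E(Z\mid V_r).$$

On each level set of $V_r$, apply (3.6) and the first bound of Lemma 3.5 in the direction of $E(Z\mid V_r)$. This yields $E\|E(Z\mid V_r)\|^2\le C\{2+H(V_r)\}$. As $T_{h^r}$ has norm at most $L_r$,

$$\sum_rE\|y^r-x^r\|^2\le CN\eta^2.\tag{3.10}$$

The vectors $y^r-x^r$ lie in disjoint sets of bands, so they are orthogonal for every outcome. Using (3.3) for $h^\circ$, we conclude that

$$\frac1N\sum_iE\Big|(T_hZ)_i-\sum_rx_i^r\Big|\le C(K^{-1/2}+\eta).\tag{3.11}$$

*Step 4: replacing one level at a time.* We have the identity

$$\alpha\Big\{\mathrm e\Big(\sum_rx_i^r\Big)-\prod_r\varphi(h^r)\Big\}=\sum_ra_r\,\mathrm e\Big(\sum_{s>r}x_i^s\Big)\{\mathrm e(x_i^r)-\varphi(h^r)\}.$$

Replacing each $a_r$ by $\tilde a_r$ costs $O(\log N/N)$. The factor $1_{[i\in I]}\tilde a_r\,\mathrm e(\sum_{s>r}x_i^s)$ is a function of $V_r$ with modulus at most one. Hence, by (3.11),

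$$E|S|\le C(K^{-1/2}+\eta)+o(1)+\frac1N\sum_r\sum_{i\equiv i_0}E\big|E\{\mathrm e(x_i^r)\mid V_r\}-\varphi(h^r)\big|.\tag{3.12}$$

Let $\psi(y)=\mathrm e(y)-1-\sqrt{-1}\,y$. On a level set $B$ of $V_r$, the matrix $T=T_{h^r}$ is nonrandom. Since $E(x^r\mid B)=0$ and $EZ=0$, the difference in the last term of (3.12) equals

$$E\{\psi(x_i^r)\mid B\}-E\psi((TZ)_i).$$

Now $|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|)$. By (3.9), (3.10) and the Cauchy–Schwarz inequality, replacing $x^r$ by $y^r$ here costs at most $C\eta$ in (3.12).

On $B$ we have $y^r=TZ$. For suitable constants $\alpha_i$ of modulus one,

$$\sum_{i\equiv i_0}\big|E\{\psi((TZ)_i)\mid B\}-E\psi((TZ)_i)\big|=E(F\mid B)-EF,$$

where $F=\sum_{i\equiv i_0}\mathrm{Re}\{\alpha_i\psi((TZ)_i)\}$. By Lemma 3.5 and (3.6), the right side is at most

$$C(L_r|h^r|\sqrt{Nt}+L_r^2t),\qquad t=2+\log\{1/P(B)\}.$$

Average over $B$, sum over $r$ and divide by $N$. Since $\sum_r|h^r|^2\le1$, the Cauchy–Schwarz inequality bounds the result by $C(\eta+\eta^2)$. Together with (3.8), this shows, uniformly over the joint laws, that

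$$E|S|\le C\big(K^{-1/2}+Q^{-1}\sqrt{\log(3Q)}\big)+o(1).\tag{3.13}$$

*Step 5: the centering.* Apply (3.13) to a pair $(h,\nu)$ that maximizes $|\sum_{i\in I}\{\mathrm e((T_hZ)_i)-\varphi(h)\}|$. Apply it again to the same pair, with $Z$ replaced by an independent copy. The same $k_0$ serves both times. By Jensen's inequality, the second application bounds

$$E\Big\{\frac{|I|}N\Big|\varphi(h)-\prod_r\varphi(h^r)\Big|\Big\}.$$

The expected maximum, divided by $N$, is thus at most twice the right side of (3.13). Let $N\to\infty$, and then $K,Q\to\infty$. □

For the lower bound, fix a compact interval in $(0,\pi)$ on which $f>0$. It exists because $f$ is continuous and the variance is positive. Let $\Omega$ be a grid of spacing $p^{-1/2}$ in this interval. For $\omega\in\Omega$ put $\theta_j^\omega=p^{-1/2}\cos j\omega$, $1\le j\le p$.

**Lemma 3.7.** *There are $c_0>0$ and $A_0\ge1$ with the following property. Fix $A\ge A_0$, and let $p=\lfloor n/(A\log n)\rfloor$ and $n/2\le\nu\le n$. For large $n$,*

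$$E\max_{\omega\in\Omega}\Big|\frac1\nu\sum_{0\le i<\nu}\big\{\cos\langle\theta^\omega,\mathbf X_i\rangle-E\cos\langle\theta^\omega,\mathbf X_0\rangle\big\}\Big|\ge c_0A^{-1/2}.$$

**Proof.** Carry out the untruncated construction of Lemma 3.1 with $b=p$ and $g=\lceil p^{1/3}\rceil$. Only $O(\log n)$ blocks are involved, so $X$ and $Z$ agree outside the gaps with probability tending to one. The gaps change a filter output by at most $p^{-1/2}\sum(|X_k|+|Z_k|)$, summed over $g$ indices. This bound does not depend on $\omega$, and its mean tends to zero. We may therefore replace $X$ by $Z$. Write $Y_i^\omega=\sum_j\theta_j^\omega Z_{i+j}$.

Let $B_1,B_2,\dots$ be the blocks of $Z$, and put $M=\lfloor\nu/(2p)\rfloor$. Then $(A/5)\log n\le M\le A\log n$. The windows meeting $B_{2t}$ are those with $(2t-2)p<i<2tp$. Given $B_2,B_4,\dots,B_{2M}$, the centered sum in the lemma has conditional mean $p\sum_{t=1}^M\zeta_t^\omega$, where

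$$\zeta_t^\omega=\frac1p\sum_{(2t-2)p<i<2tp}\{E(\cos Y_i^\omega\mid B_{2t})-E\cos Y_i^\omega\}.$$

The vectors $(\zeta_t^\omega)_\omega$ are independent, identically distributed and centered, with entries bounded by 4.

Let $\tilde Y$ be computed from the same $B_2$ and fresh copies of $B_1$ and $B_3$. Then

$$E\zeta_1^\omega\zeta_1^{\omega'}=p^{-2}\sum_{0<i,i'<2p}\mathrm{Cov}(\cos Y_i^\omega,\cos\tilde Y_{i'}^{\omega'}).$$

Apply Lemma 3.2(ii), in each independent block, to $Y$, $\tilde Y$ and $Y\pm\tilde Y$. Each covariance equals $e^{-s/2}(\cosh\rho-1)+o(1)$, uniformly. Here $s\le C$ is the sum of the variances of $Y_i^\omega$ and $\tilde Y_{i'}^{\omega'}$, and $\rho$ is their covariance.

Let $W$ be the set of indices of $B_2$ common to both windows. Summability of the autocovariances gives, uniformly,

$$\rho=\frac{f(\omega')}p\sum_{k\in W}\cos\{(k-i)\omega\}\cos\{(k-i')\omega'\}+o(1).$$

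For $\omega\ne\omega'$ the sum is $O(\sqrt p)$, so $\rho=o(1)$. For $\omega=\omega'$,

$$\rho=f(\omega)\frac{|W|}{2p}\cos\{(i-i')\omega\}+o(1).$$

When $i,i'\in[p,3p/2]$ we have $|W|\ge p/2$, and the average of $\cos^2\{(i-i')\omega\}$ tends to $1/2$. Since $\cosh\rho-1\ge\rho^2/2$, there is $v>0$, independent of $A$, such that

$$E(\zeta_1^\omega-\zeta_1^{\omega'})^2\ge2v\quad\text{for all }\omega\ne\omega'\text{ and large }n.$$

By Hoeffding's inequality, $\sum_t(\zeta_t^\omega-\zeta_t^{\omega'})^2\ge vM$ holds for all such pairs with probability at least $1-Cne^{-cM}$. This exceeds $1/2$ if $A_0$ is large. Symmetrization and (d) now give

$$E\max_\omega\Big|\sum_t\zeta_t^\omega\Big|\ge\frac12E\max_\omega\Big|\sum_t\epsilon_t\zeta_t^\omega\Big|\ge c\min(\sqrt{M\log n},\,M)\ge c'\sqrt A\log n.$$

Multiply by $p/\nu$ and use Jensen's inequality for the conditioning. □

**Proof of Theorem 1.** (i) The hypothesis is equivalent to $p(n)\log n=o(n)$. For each power of two $N$, let $p$ denote the largest $p(n)$ with $N/2<n\le N$, and choose $m$ so that (3.2) holds. Suprema over $\theta$ refer to the unit ball of $\mathbb R^p$. For a random vector $Y\in\mathbb R^N$ put

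$$F_\lambda(Y)=\sup_\theta\max_{\nu\le N}\Big|\frac1N\sum_{0\le i<\nu}\big\{\mathrm e(\lambda(T_\theta Y)_i)-E\,\mathrm e(\lambda(T_\theta Y)_i)\big\}\Big|.$$

Fix $\varepsilon>0$ and take $Z$ from Lemma 3.4. By Lemma 3.3,

$$P\Big\{\sup_\theta\|T_\theta(X-Z)\|>2\varepsilon\sqrt N\Big\}=O(N^{-c}).\tag{3.14}$$

Lemma 3.6 for $\lambda Z$, together with Lemma 3.3 and (3.5), gives $EF_\lambda(Z)\to0$. The vector $Z$ consists of $m$ independent segments of length $d$. Changing one segment affects at most $2d$ outputs, and so changes $F_\lambda(Z)$ by at most $4/m$. McDiarmid's inequality and (3.2) give, for each $\delta>0$,

$$P\{F_\lambda(Z)>\delta\}=O(N^{-1}).\tag{3.15}$$

Outside the event in (3.14) we have $F_\lambda(X)\le F_\lambda(Z)+4|\lambda|\varepsilon+o(1)$. The exceptional probabilities are summable over powers of two, and $\varepsilon$ is arbitrary. Hence, almost surely,

$$F_\lambda(X)\to0\quad\text{for every rational }\lambda.\tag{3.16}$$

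To control the tails, use for $\lambda>0$ the inequalities

$$(|y|-2/\lambda)_+^2\le y^2-2\lambda^{-2}(1-\cos\lambda y)\le\lambda^2y^4.$$

Average the middle expression over the $N$ values $y=(T_\theta Z)_i$. The expectation of this average is at most $C\lambda^2$. By (3.3) and Lemma 3.3, its deviation from the expectation is at most

$$2\lambda^{-2}F_\lambda(Z)+m^{-1}\max_j\big|\,\|\Pi_jZ\|^2-E\|\Pi_jZ\|^2\big|+C\sqrt{p/d}\,\{1+\Lambda(Z)^2\}.$$

Fix $\lambda$ small. By (3.5), Markov's inequality and (3.15), with probability $1-O(N^{-1})$ the average is at most $\varepsilon^2$ for all $\theta$. Then (3.14) and the Borel–Cantelli lemma show that almost surely, for all large $N$,

$$\sup_\theta\frac1N\sum_i\big(|(T_\theta X)_i|-2/\lambda\big)_+^2\le9\varepsilon^2.\tag{3.17}$$

For $N/2<n\le N$ and $\theta\in\mathbb R^{p(n)}$, padded with zeros, $G_{n,\theta}$ is the empirical law of the first $n-p(n)+1\ge N/4$ outputs $(T_\theta X)_i$. None of these wraps around.

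Fix an outcome for which (3.16) holds and (3.17) holds for all rational $\varepsilon$. Take any sequence $\theta_n$ with $\|\theta_n\|\le1$. By (3.17) and Lemma 3.2(i), every subsequence has a further subsequence along which both $G_{n,\theta_n}$ and $G_{\theta_n}$ converge in $\mathcal W$. By (3.16) the two limits have the same characteristic function. Thus $\Delta(n,p(n))\to0$.

Now assume (2.3), and take any $k$ sequences of unit vectors. Along a subsequence, the empirical and the true joint laws of the $k$ linear forms both converge weakly. Since $\Delta\to0$, the limits have the same one-dimensional projections, so they coincide. Their marginals are atomless by Lemma 3.2(iii). Both sequences of distribution functions therefore converge uniformly to the same continuous limit. This gives $D_k\to0$.

(ii) Suppose $p(n)\log p(n)\ge\varepsilon n$ along a subsequence. For large $A$, the filters of Lemma 3.7 have length at most $p(n)$. Pad them with zeros and take $\nu=n-p(n)+1$. The variable

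$$\max_\omega\Big|\int\cos y\,d(G_{n,\theta^\omega}-G_{\theta^\omega})(y)\Big|$$

is bounded by 2 and has mean at least $c_0A^{-1/2}$. So it does not tend to zero in probability.

This variable is at most $\Delta$. For every $B\ge1$ it is also at most $C(BD_1+B^{-2})$, by integration by parts on $[-B,B]$ and Chebyshev's inequality for $G_\theta$. Since $D_k\ge D_1$, part (ii) follows. □

**Proof of Theorem 2.** (i) Take the untruncated $Z$ of Lemma 3.1 with $b=l$. Given $U=s$, the block boundaries split $\theta$ into pieces $\theta^{(t)}\in\mathbb R^l$ with $\sum_t\|\theta^{(t)}\|^2\le1$. The bootstrap statistic is a sum of independent variables whose laws are the centered versions of $G_{n,\theta^{(t)}}$. The variable $\sum_j\theta_jZ_{s+j}$ is a sum of independent variables with laws $G_{\theta^{(t)}}$.

Couple corresponding terms optimally and independently. Centering does not increase the distance to a centered law, and the variances of the differences add. The laws of the two sums are therefore within $\Delta(n,l)$ in Mallows distance. Applying (3.1) and averaging over $s$ gives

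$$\Delta_n^*\le\Delta(n,l)+\sqrt{\varepsilon_l}.$$

The right side tends to zero almost surely by Theorem 1. The subsequence argument used for $D_k$ applies to $D_{k,n}^*$ without change, because Lemma 3.2 holds in all dimensions.

(ii) Suppose $l\log l\ge\varepsilon n$ along a subsequence. Use Lemma 3.7 with $\nu=n-l+1$, so that $p/l\le1/(\varepsilon A)$. With probability at least $1-p/l$ we have $U\le l-p$. In that case the bootstrap statistic is $\langle\theta^\omega,\mathbf X_{S_1+U}\rangle$ minus its mean given $U$ and the data.

Sums of $\theta_j^\omega$ over intervals are $O(p^{-1/2})$. The mean just subtracted is therefore at most $Cp^{-1/2}\nu^{-1}\sum_{k\le n}|X_k|$ in modulus, uniformly in $\omega$ and $U$. This bound tends to zero in $L^1$. Also, given $U$, the law of $S_1+U$ is within $l/\nu=o(1)$ in total variation of the uniform law on $\{0,\dots,\nu-1\}$. Hence

$$E\max_\omega\Big|\int\cos y\,d(G^*_{\theta^\omega}-G_{\theta^\omega})(y)\Big|\ge\frac{c_0}{\sqrt A}-\frac2{\varepsilon A}-o(1).$$

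For large $A$ the right side has a positive limit. The conclusion follows as in Theorem 1(ii). □
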